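# The Limit of Rationality without a Choice Graph: Adaptive Width, Fixed-Parameter Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

Measuring how far choice data lie from the random utility class leads to the NP-hard rank aggregation problem. Jagabathula and Rusmevichientong (2019) solved it in $O(mn^{2k+4})$ operations for $n$ products and $m$ offer sets, given a decomposition of a *choice graph* with tree width or choice depth $k$. We strengthen this result in two ways. First, no choice graph is needed. We introduce the *adaptive width* of a collection, which is at most $k+1$, and construct from the offer sets alone an exact dynamic program and linear program, in polynomial time for every fixed adaptive width. The adaptive width can be at most 4 while every choice graph has tree width and choice depth $\Omega(n)$. Second, when a decomposition of choice depth $d$ is given, $O((d+2)!\,nm^2)$ operations suffice, so the depth leaves the exponent of $n$. The factor $2^{\Theta(d\log d)}$ is optimal under the exponential time hypothesis.

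*Key words:* limit of rationality, rank aggregation, fixed-parameter tractability

## 1. Introduction

A firm that fits a random utility model to its sales wants to know how much of the error comes from assuming rationality at all. Jagabathula and Rusmevichientong (2019), henceforth JR, call this quantity the *limit of rationality* (LoR). It is the smallest loss attained by a distribution over rankings. They reduce its computation to *rank aggregation*: given a cost for each product in each offer set, find a ranking whose choices have the least total cost.

Their main result concerns a choice graph, which records conditional independences among the choices from different offer sets. Given a tree decomposition of this graph of width $t$, rank aggregation takes $O(mn^{2t+4})$ operations and has a linear program (LP) with $O(mn^{2t+2})$ variables. The same bounds hold with $t$ replaced by the choice depth $d$ (JR, Theorems 5.4, 5.5, 5.8 and 5.9).

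This result leaves three questions.

- (a) Can it be used when the choice graph is unknown? JR derive their graphs by hand and list automatic construction as an open direction.
- (b) Is there a structural parameter that covers both tree width and choice depth and reaches beyond them?
- (c) Must the parameters appear in the exponent of $n$?

### 1.1 Main Contributions

1. *No choice graph is needed.* We define the adaptive width $\mathsf{aw}$ of a collection. From the offer sets alone, we compute $\mathsf{aw}$, an exact dynamic program (DP) and an exact LP in time $(mn)^{O(\mathsf{aw})}$ (Theorem 4.2). Every decomposition of every choice graph satisfies $\mathsf{aw}\le 1+\min\{t,d\}$ (Theorem 4.3).

2. *The tractable class is strictly larger.* The collection of all intervals of products has $\mathsf{aw}\le4$. Yet all its choice graphs have $t,d\ge(n-5)/4$, even after arbitrary offer sets are added (Theorem 4.4).

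3. *Choice depth leaves the exponent, and tree width does not.* For a given decomposition with total bag size $s\le m^2$, Section 5 proves the following.

| | Choice depth $d$ | Tree width $t$ |
|---|---|---|
| Time, JR | $O(mn^{2d+4})$ | $O(mn^{2t+4})$ |
| Time, this paper | $O((d+2)!\,ns)$ | $O((t+1)^2mn^{t+1})$ |
| LP variables, JR | $O(mn^{2d+2})$ | $O(mn^{2t+2})$ |
| LP variables, this paper | $O(d!\,ns)$ | $O(mn^{t+1})$ |
| Time ruled out | $2^{o(d\log d)}(mn)^{O(1)}$ (ETH) | $m^{O(1)}n^{t-\varepsilon}$ (SETH) |

Here ETH and SETH are the exponential time hypothesis and its strong form. When the choice graph is a tree, the $O(mn)$ algorithm of JR remains the better one.

### 1.2 Literature Review

Three streams of work are relevant.

The first concerns computation with random utility models, where JR is the closest work. The descriptions of Falmagne (1978) and Fiorini (2004) have exponential size. Chang et al. (2026) build fast solvers on them and simplify some instances through a co-occurrence graph. Costa et al. (2026) give an exact DP for general instances. Sturt (2021) treats few or nested assortments, and Chierichetti et al. (2023) give additive approximations for all sets of a fixed size. We know of no earlier improvement of JR's bounds for general choice graphs.

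The second concerns hypergraphs. Consistent choices are acyclic orientations of a hypergraph (Benedetti et al. 2019). The elimination forests in Appendix A are those of Postnikov (2009).

The third concerns decomposition algorithms. Enumerating separators and their components goes back to Arnborg et al. (1987), and Narasimhan and Bilmes (2004) used it to learn graphical models. Adaptive conditioning appears in Boutilier et al. (1996), Darwiche (2001) and Gogate et al. (2010). We borrow this outline, and we borrow the passage from a DP to an LP from Martin et al. (1990). The new ingredient is a cycle criterion for independence of choices, which is implied by rational separation and can be tested efficiently.

## 2. Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal M$ be a collection of $m$ nonempty offer sets. A ranking $\sigma$ *chooses* its most preferred product $z_S(\sigma)$ from $S$. Two rankings *agree on* a collection if they make the same choice from each of its sets.

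Let $R(\mathcal A)$ be the set of vectors $(z_S(\sigma):S\in\mathcal A)$. We call these vectors *consistent* and identify them with their 0/1 indicators. The LoR is the minimum of a convex loss over $\operatorname{conv}R(\mathcal M)$. An *exact LP* is a linear system that projects onto this polytope. Rank aggregation is the problem
$$\min_{z\in R(\mathcal M)}\ \sum_{S\in\mathcal M}c_{z_S,S}.$$
Arithmetic operations have unit cost.

The following notions are from JR. *Rational separation*, written $\mathcal A\perp\mathcal B\mid\mathcal C$, means that whenever $\sigma$ and $\tau$ agree on $\mathcal C$, some ranking agrees with $\sigma$ on $\mathcal A\cup\mathcal C$ and with $\tau$ on $\mathcal B$. A graph on $\mathcal M$ is a *choice graph* if separation in the graph implies rational separation. A tree decomposition with bags $\mathcal X_b\subseteq\mathcal M$ has *width* and *depth*
$$t=\max_b|\mathcal X_b|-1,\qquad d=\max_b\Big(\Big|\bigcup_{S\in\mathcal X_b}S\Big|-\min_{S\in\mathcal X_b}|S|\Big).$$

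We assume that no bag is contained in a neighboring bag. There are then at most $m$ bags, so $s=\sum_b|\mathcal X_b|\le m^2$. Root the tree. Let $\mathcal C_b$ be the intersection of $\mathcal X_b$ with its parent bag, taken to be empty at the root. Let $\mathcal L_b$ consist of the sets outside $\mathcal C_b$ that occur at $b$ or below. Since $\mathcal C_b$ separates $\mathcal L_b$ from the rest of the graph,
$$\mathcal L_b\ \perp\ \mathcal M\setminus(\mathcal L_b\cup\mathcal C_b)\ \mid\ \mathcal C_b.\tag{1}$$

**Lemma 2.1 (Local Consistency)** *(a) A vector that is consistent on every bag of a tree decomposition of a choice graph is consistent.*

*(b) If every vector that is consistent on all cliques of a graph $\mathsf G$ on $\mathcal M$ is consistent, then $\mathsf G$ is a choice graph.*

*Proof:* For (a), add the bags one at a time, parents first, applying (1) at each step.

For (b), let $\mathcal C$ separate $\mathcal A$ from $\mathcal B$, and let $\sigma,\tau$ agree on $\mathcal C$. Use the choices of $\sigma$ on the components of $\mathsf G-\mathcal C$ that meet $\mathcal A$, and those of $\tau$ elsewhere. On each clique this vector agrees with $\sigma$ or with $\tau$, so it is consistent. ■

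## 3. Rational Separation and Contexts

We first derive a condition on cycles from rational separation. We then show that this condition suffices for combining rankings that share suitable partial information.

### 3.1 A Cycle Criterion

For $W\subseteq N$, let $\mathcal A[W]$ consist of the sets of $\mathcal A$ contained in $W$. Its *components* are the parts of the finest partition of $W$ that keeps each of these sets inside one part.

**Definition 3.1 (Unlinked Collections)** For a partition $\mathcal P$ of $W$, let $H(\mathcal A,\mathcal P)$ be the bipartite graph joining each set of $\mathcal A[W]$ to every part it meets. A cycle of $H(\mathcal A\sqcup\mathcal B,\mathcal P)$ is *mixed* if it contains a set from each collection. Here a set belonging to both collections gives two vertices. The collections are *unlinked over* $\mathcal P$ if there is no mixed cycle.

**Theorem 3.2 (Cycle Criterion)** *Let $\mathcal A,\mathcal B,\mathcal C$ be disjoint collections with $\mathcal A\perp\mathcal B\mid\mathcal C$. For every $W\subseteq N$, the collections $\mathcal A$ and $\mathcal B$ are unlinked over the components of $\mathcal C[W]$.*

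*Proof:* Otherwise take a shortest mixed cycle $P_1,S_1,\dots,P_r,S_r$, with cyclic indices. It has no chord. Indeed, a chord at $S_i$ gives two shorter cycles through $S_i$ that together contain all the sets, and one of them is mixed.

In each component $P_i$, take a shortest sequence of products that starts in $S_{i-1}$, ends in $S_i$, and has consecutive terms in a common set of $\mathcal C[W]$. Concatenating gives distinct products $x_1,\dots,x_p$ and sets $Z_1,\dots,Z_p$ with $x_i,x_{i+1}\in Z_i$ cyclically. Since the sequences are shortest and the cycle is chordless, $Z_i$ contains no other $x_j$.

Rotate the indices so that $Z_p\in\mathcal B$, and pick $j$ with $Z_j\in\mathcal A$. Put $I=(x_1,\dots,x_j)$ and $J=(x_{j+1},\dots,x_p)$. No component meets both lists, because $Z_j$ and $Z_p$ are among the $S_i$.

Let $\sigma$ rank $N\setminus W$ first, then $I$, then $J$, then the remaining products. Obtain $\tau$ by exchanging $I$ and $J$. Each set of $\mathcal C$ meets $N\setminus W$ or misses one of the lists, so $\sigma$ and $\tau$ agree on $\mathcal C$.

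Now $\sigma$ chooses $x_i$ from $Z_i$ for all $i\ne p$, and $\tau$ does so for all $i\ne j$. Rational separation therefore gives a ranking that chooses $x_i$ from $Z_i$ for every $i$. This ranking has a preference cycle, a contradiction. ■

### 3.2 Contexts

A *context* is a rooted forest $F$ with vertex set $N$. Let $\mathscr D(F)$ be the set of rankings that prefer each parent to its children. Let $R(\mathcal A,F)$ be the set of their choice vectors on $\mathcal A$.

Write $F_x$ for the set consisting of $x$ and its descendants. A product $a$ that has a child is an *anchor*, and $F_a$ is its *anchor set*. Let $\mathcal U(F)$ be the collection of anchor sets. A ranking lies in $\mathscr D(F)$ exactly when it chooses every anchor from its anchor set.

A set $W$ is *$F$-closed* if $F_x\subseteq W$ for all $x\in W$. In that case $F[W]$ denotes the partition of $W$ into the trees that $F$ induces on it. Write $E\le F$ if $E_x\subseteq F_x$ for all $x$. Then $\mathscr D(F)\subseteq\mathscr D(E)$, and every $F$-closed set is $E$-closed.

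**Definition 3.3 (Separation and Blocks in a Context)** Two collections are *$F$-separated* if they are unlinked over $F[W]$ for every $F$-closed $W$. Relate two offer sets if they lie on a common cycle of $H(\mathcal M,F[W])$ for some $F$-closed $W$. The *$F$-blocks* are the classes of the equivalence relation this generates on $\mathcal M$.

**Lemma 3.4 (Gluing)** *If $\mathcal A,\mathcal B$ are $F$-separated and $\sigma,\tau\in\mathscr D(F)$, then some ranking in $\mathscr D(F)$ agrees with $\sigma$ on $\mathcal A$ and with $\tau$ on $\mathcal B$.*

*Proof:* We build the ranking from the top, keeping the set $W$ of unranked products $F$-closed. For $S\in\mathcal A[W]$, let $P(S)$ be the tree of $F[W]$ whose root is best under $\sigma$ among the trees meeting $S$. For $S\in\mathcal B[W]$, use $\tau$ instead. Orient $H(\mathcal A\sqcup\mathcal B,F[W])$ by the arcs $P(S)\to S$ and $S\to P$ for every other tree $P$ meeting $S$.

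A directed cycle cannot be mixed, so it would give a preference cycle of $\sigma$ or of $\tau$ among the roots. The orientation is therefore acyclic. Every set has an entering arc, so some tree has none.

Rank the root $a$ of that tree next. If $a\in S\subseteq W$, this tree is $P(S)$. Hence $a$ is the choice from $S$ under the relevant ranking, $\sigma$ or $\tau$. Delete $a$ from $W$ and repeat. Every set receives the required choice when its first product is ranked. ■

We use two consequences. If $\mathcal K$ is the union of the $F$-blocks $\mathcal K_1,\dots,\mathcal K_r$, then
$$R(\mathcal K,F)=R(\mathcal K_1,F)\times\dots\times R(\mathcal K_r,F).\tag{2}$$
If $E\le F$ and the collections $\mathcal K$ and $\mathcal U(F)$ are $E$-separated, then
$$R(\mathcal K,F)=R(\mathcal K,E).\tag{3}$$
For (3), glue any $\sigma\in\mathscr D(E)$ on $\mathcal K$ to any $\tau\in\mathscr D(F)$ on $\mathcal U(F)$. The resulting ranking lies in $\mathscr D(F)$.

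## 4. Limits of Rationality without a Choice Graph

A tree decomposition fixes in advance how the collection is broken up. We let this depend on the preferences revealed so far.

### 4.1 Adaptive Width

A *$k$-context* is a context for which there are at most $k$ offer sets, called *generators*, such that every anchor set is a union of generators. A *state* is a pair $(F,\mathcal K)$, where $F$ is a context and $\varnothing\ne\mathcal K\subseteq\mathcal M$. The initial state consists of the edgeless forest and $\mathcal M$. There are three kinds of moves.

- **Ask.** Pick a set $Q$ of at least two siblings of $F$, where roots count as siblings. For each *answer* $a\in Q$ there is a successor $(F^a,\mathcal K)$, where $F^a$ reattaches the other members of $Q$ as children of $a$.
- **Split.** If $\mathcal K$ is a union of $F$-blocks $\mathcal K_i$, the successors are the states $(F,\mathcal K_i)$.
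- **Forget.** If $E\le F$ and $\mathcal K,\mathcal U(F)$ are $E$-separated, the successor is $(E,\mathcal K)$.

**Definition 4.1 (Adaptive Width)** Inductively, a state $(F,\mathcal K)$ is *$k$-solvable* if $F$ is a $k$-context and either $|\mathcal K|=1$ or some move has only $k$-solvable successors. The *adaptive width* $\mathsf{aw}(\mathcal M)$ is the least $k\ge1$ for which the initial state is $k$-solvable.

**Theorem 4.2 (Complexity in Adaptive Width)** *Given only $\mathcal M$, one can compute $k=\mathsf{aw}(\mathcal M)$ and construct an exact LP in time $(mn)^{O(k)}$. For any costs, rank aggregation can be solved by a DP in $(mn)^{O(k)}$ operations.*

*Proof:* We try $k=1,2,\dots$ in turn.

*Listing the contexts.* In a $k$-context we may assume that each generator $S$ lies in an anchor set. Record $S$, the lowest anchor $a$ with $S\subseteq F_a$, and the parent of $a$, if any. Every anchor $a$ is recorded, because it belongs to a generator contained in $F_a$. So there are at most $k$ anchors.

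The records determine the forest on the anchors. They also determine each $F_a$, as the union of the generators recorded at or below $a$. Hence they determine $F$, and all $k$-contexts can be listed in time $(mn)^{O(k)}$.

*Testing the moves.* Adding all non-anchors to a closed set keeps it closed and adds only one-product trees, so it destroys no cycle. In Definition 3.3 it therefore suffices to use the at most $2^k$ closed sets whose complements consist of anchors. Separation and blocks can be read from the biconnected components of the resulting graphs. An Ask move is determined by any one of its successors, so the relevant Ask moves can also be listed.

*Finding a strategy.* In any state reached through $k$-contexts, $\mathcal K$ is $\mathcal M$ or a block of a $k$-context. There are $(mn)^{O(k)}$ such states. Mark the solvable ones by iterating Definition 4.1. For each marked state with $|\mathcal K|>1$, keep one move whose successors were marked earlier. Once the initial state is marked, the states reachable from it by the kept moves form an acyclic digraph.

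*The DP.* For $u=(F,\mathcal K)$, write $R(u)=R(\mathcal K,F)$. At a terminal state $(F,\{S\})$, this is the set of products of $S$ with no proper ancestor in $S$. At an Ask state, $R(u)$ is the union of the successors' sets, because the $\mathscr D(F^a)$ partition $\mathscr D(F)$. At a Split state it is their product by (2). At a Forget state it is unchanged by (3). The minimum cost over $R(u)$ is accordingly a minimum, a sum or a copy of the successors' values.

*The LP.* Put a variable $f_{uv}\ge0$ on each arc. Let $f_u$ be the total on the arcs entering $u$, with $f_u=1$ at the initial state. Impose these constraints:

- At an Ask or Forget state, the leaving arcs sum to $f_u$.
- At a Split state, each leaving arc equals $f_u$.
- At a terminal state $u=(F,\{S\})$, a nonnegative vector $y_u$, supported on the coordinates $(i,S)$ with $i\in R(u)$, sums to $f_u$.

Set $x=\sum_u y_u$. Following the answers of a ranking gives a feasible solution whose $x$ is its choice vector.

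Conversely, take a feasible solution. For states with $f_u>0$, define $\mu_u$ by $f_u\mu_u=y_u$ at terminal states and by $f_u\mu_u=\sum_v f_{uv}\mu_v$ elsewhere, padding vectors with zeros. Induction from the terminal states gives $\mu_u\in\operatorname{conv}R(u)$. Summing the defining equations shows that $\mu$ at the initial state equals $x$. ■

### 4.2 Comparison with Tree Width and Choice Depth

Let the *height* $h(\mathcal X)$ be the maximum length of a sequence of sets of $\mathcal X$ in which each set has a product lying in no earlier set. Clearly $h(\mathcal X)\le|\mathcal X|$. In a bag of depth at most $d$, the first set of such a sequence leaves at most $d$ products uncovered, so $h(\mathcal X)\le d+1$.

**Theorem 4.3 (Every Choice Graph Bounds the Adaptive Width)** *For every tree decomposition of every choice graph of $\mathcal M$,*
$$\mathsf{aw}(\mathcal M)\le\max_b h(\mathcal X_b)\le1+\min\{t,d\}.$$

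In particular, $\mathsf{aw}(\mathcal M)$ is finite, since the complete graph is a choice graph. The proof, in Appendix A.1, simulates the unknown decomposition by the three moves. No converse inequality holds.

**Theorem 4.4 (Bounded Adaptive Width, Unbounded Width and Depth)** *(a) The collection of all intervals $[i,j]\subseteq N$ has adaptive width at most $4$, as does the collection of all arcs of a cyclic order. A union of $r$ nested collections has adaptive width at most $r(r+2)$.*

*(b) If $\mathcal M$ contains all intervals, then every tree decomposition of every choice graph of $\mathcal M$ has $t,d\ge(n-5)/4$.*

The proof is in Appendix A.2. For intervals, the strategy is the familiar recursion that finds the best product and then treats its two sides separately. Part (b) shows that no fixed choice graph of small width or depth can imitate it.

## 5. Limits of Rationality with a Choice Graph

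We now suppose, as JR do, that a tree decomposition of a choice graph is available.

### 5.1 Faster Algorithms and Smaller LPs

By Lemma 2.1(a), the standard junction-tree method applies (see Wainwright and Jordan 2008). For $w\in R(\mathcal C_b)$, let
$$g_b(w)=\min\Big\{\sum_{S\in\mathcal X_b\setminus\mathcal C_b}c_{z_S,S}+\sum_{b'\text{ child of }b}g_{b'}(z_{\mathcal C_{b'}})\ :\ z\in R(\mathcal X_b),\ z_{\mathcal C_b}=w\Big\}.\tag{4}$$
The value at the root is the optimum.

The companion LP has a distribution on each $R(\mathcal X_b)$, and requires a bag and its parent to have the same marginal on $\mathcal C_b$. It is exact, because sampling from the root downward gives a vector that is consistent on every bag. It has $O(mn+\sum_b|R(\mathcal X_b)|)$ variables and constraints.

**Proposition 5.1 (Complexity in Tree Width)** *For a decomposition of width $t$, rank aggregation takes $O((t+1)^2mn^{t+1})$ operations. There is an exact LP with $O(mn^{t+1})$ variables and constraints.*

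*Proof:* A bag has at most $n^{t+1}$ choice vectors. One is consistent exactly when the preferences it implies among its at most $t+1$ chosen products are acyclic, which takes $O((t+1)^2)$ operations to test. Each of the fewer than $m$ tree edges requires $O(n^{t+1})$ table accesses in (4). ■

For choice depth, JR observe that the top $d+1$ products of a bag determine its choices. We stop each such list as soon as the relevant choices are determined, and we never write out a full choice vector.

**Theorem 5.2 (Linear Time for Fixed Choice Depth)** *For a decomposition of depth $d$ and total bag size $s$, rank aggregation takes $O((d+2)!\,ns)$ operations. There is an exact LP with $O(d!\,ns)$ variables and constraints.*

*Proof:* Fix a bag $\mathcal X$ with union $U$, and a nonempty $\mathcal C\subseteq\mathcal X$. A sequence of distinct products of $U$ is *$\mathcal C$-open* if some set of $\mathcal C$ avoids it. It is *$\mathcal C$-complete* if it is not open but becomes open when its last term is deleted. Every ranking of $U$ begins with exactly one $\mathcal C$-complete sequence, which determines its choices on $\mathcal C$.

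*Counting.* Since $|U\setminus S|\le d$, a set $S$ avoids at most $\sum_{j\le d}d!/(d-j)!<3\,d!$ sequences. So there are at most $3\,d!\,|\mathcal C|$ pairs $(p,S)$ with $S\in\mathcal C$ avoiding $p$. There are at most $3\,d!\,n|\mathcal C|$ complete sequences, each of length at most $d+1$. In particular $|R(\mathcal X)|\le3\,d!\,n|\mathcal X|$, which gives the LP bound.

*Signatures.* The *signature* of $z\in R(\mathcal C)$ is the digraph on its chosen products with an arc $a\to a'$ whenever a set choosing $a$ contains $a'\ne a$. It is acyclic and has at most $d+1$ vertices. It determines $z$, because $z_S$ is the unique vertex in $S$ with arcs to all other vertices in $S$.

For each open $p$ and each $x\in U$, tabulate the number $\nu(p,x)$ of sets of $\mathcal C$ that avoid $p$ and contain $x$. This takes $O(n)$ operations per pair $(p,S)$. Consider a complete sequence $(a_1,\dots,a_r)$, and let $p_i$ be its prefix of length $i$. Then $a_i$ is chosen exactly when $\nu(p_{i-1},a_i)>0$. For chosen products, $a_i\to a_j$ is an arc exactly when $i<j$ and $\nu(p_{i-1},a_j)>\nu(p_i,a_j)$. Thus the signatures of all complete sequences can be computed and radix sorted in $O((d+2)!\,n|\mathcal C|)$ operations.

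*Evaluating (4).* Store the $\mathcal X_b$-complete sequences as the leaves of a prefix tree, which has size $O(d!\,n|\mathcal X_b|)$. Each nonconstant summand of (4) depends only on $z_{\mathcal C}$, where $\mathcal C$ is a single set or some $\mathcal C_{b'}$. Add the value of this summand at every $\mathcal C$-complete node, matching nodes to the child's table by signature.

Each root-to-leaf path contains exactly one $\mathcal C$-complete node. One downward pass of sums therefore gives the objective of (4) at every leaf. One upward pass gives the minimum below every node. Grouping the $\mathcal C_b$-complete nodes by signature then gives $g_b$. If $\mathcal C_b$ is empty, use the minimum at the root of the prefix tree.

Each $\mathcal C_b$ is processed in two bags, so the total work is $O((d+2)!\,ns)$. ■

Since $d!\,|\mathcal X_b|\le d!\sum_{j\le d}\binom nj\le(d+1)n^d$, this time is also $O((d+1)^3mn^{d+1})$. It thus improves JR's bound even when the bags are as large as possible.

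### 5.2 Lower Bounds

ETH asserts that for some $\delta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$. SETH asserts that no single $\delta<1$ allows time $O(2^{\delta v})$ for every fixed clause length.

**Theorem 5.3 (Limits of Improvement)** *The following hold even when a choice graph and its decomposition are supplied.*

*(a) Under ETH, rank aggregation cannot be solved in time $2^{o(d\log d)}(mn)^{O(1)}$.*

*(b) Under SETH, for every fixed $t\ge2$ and $\varepsilon>0$, instances of width at most $t$ cannot be solved in time $m^{O(1)}n^{t-\varepsilon}$.*

*(c) Unconditionally, for every fixed $t\ge2$, there are collections with arbitrarily large $n$, with $m=O(\log^2n)$ and width at most $t$, whose exact LPs all have $\Omega(n^{0.58(t+1)})$ inequalities.*

The proof is in Appendix B. By Theorem 4.3 and part (c), the exponent $O(\mathsf{aw})$ for the LP in Theorem 4.2 is optimal up to its constant.

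## 6. Conclusion and Extensions

Bounded tree width or bounded choice depth makes rank aggregation tractable without any knowledge of a choice graph, and both are special cases of bounded adaptive width. With a decomposition in hand, the problem is fixed-parameter tractable in choice depth but, under SETH, not in tree width.

Some questions remain. Our first algorithm bypasses the choice graph rather than constructing an optimal one, and its exponent is not optimized. We do not know whether time $f(d)(mn)^{O(1)}$ is possible when no decomposition is given. For tree width, our bounds place the best exponent of $n$ between $t$ and $t+1$.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 4.3

Call $F$ an *elimination forest* of $\mathcal X$ if, for every $F$-closed $W$, the trees of $F[W]$ are the components of $\mathcal X[W]$. To construct one, choose a root in each component of $\mathcal X[N]$ and recursively build its subtrees from the rest of that component. This works because every closed set arises from $N$ by deleting roots one at a time.

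Always choosing the best product under $\sigma$ gives an elimination forest $F(\mathcal X,\sigma)$ with $\sigma\in\mathscr D(F(\mathcal X,\sigma))$. It is the only one compatible with $\sigma$. Indeed, in any such forest $F$, the set $W_x$ of products ranked no higher than $x$ is closed and has $x$ as a root, so
$$F_x\text{ is the component of }\mathcal X[W_x]\text{ containing }x.$$
This also shows that $F(\mathcal C,\sigma)\le F(\mathcal X,\sigma)$ whenever $\mathcal C\subseteq\mathcal X$, and that every anchor set is a connected union of sets of $\mathcal X$.

**Lemma A.1 (Refining)** *Let $\mathcal C\subseteq\mathcal X\subseteq\mathcal M$, and let $E$ be an elimination forest of $\mathcal C$.*

*(a) There is an adaptive sequence of Ask moves from $E$ that always ends in an elimination forest $F\ge E$ of $\mathcal X$. All contexts involved, including $E$, are $h(\mathcal X)$-contexts.*

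*(b) For every elimination forest $F\ge E$ of $\mathcal X$, each set of $\mathcal X$ forms an $F$-block by itself, and each $F$-block lies in an $E$-block.*

*Proof:* (a) Maintain an $E$-closed set $W$, initially $N$, with two properties. The current context coincides with $E$ on $W$, and roots of $E[W]$ in a common component of $\mathcal X[W]$ are siblings.

Take a component $U$ of $\mathcal X[W]$. It is a union of trees of $E[W]$. Ask about their roots and let $a$ be the answer; if there is only one root, call it $a$ and make no move. The subtree at $a$ is now $U$. Delete $a$ from $W$. The new roots in $U$ are children of $a$, so both properties persist. When $W$ is empty, we have carried out the recursive construction of an elimination forest of $\mathcal X$.

Throughout, every anchor set is a union of sets of $\mathcal X$. To find generators for such a context, process its anchors from the bottom up. While the current anchor set has an uncovered product, select a set of $\mathcal X$ that contains this product and lies inside the anchor set. Every set selected earlier lies inside this anchor set or is disjoint from it. So the selected sets generate the context, and each has a product lying in no earlier one. At most $h(\mathcal X)$ sets are selected.

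(b) Let $W$ be $F$-closed. A set of $\mathcal X[W]$ meets just one tree of $F[W]$, so it lies on no cycle. Now take a cycle $P_1,S_1,\dots,P_r,S_r$ of $H(\mathcal M,F[W])$. Each $P_i$ is a union of trees of $E[W]$, connected by sets of $\mathcal X$ inside $P_i$. Replace $P_i$ by a path through these trees and sets, from a tree meeting $S_{i-1}$ to a tree meeting $S_i$. The result is a cycle of $H(\mathcal M,E[W])$ through all the $S_i$. ■

For a partition $\mathcal P$ of $W$, let $\Lambda(\mathcal A)\subseteq\mathbb R^{\mathcal P}$ be the span of the vectors $e_P-e_{P'}$ for parts $P,P'$ met by a common set of $\mathcal A[W]$.

**Lemma A.2 (Linear Form of the Criterion)** *The collections $\mathcal A,\mathcal B$ are unlinked over $\mathcal P$ if and only if $\Lambda(\mathcal A)\cap\Lambda(\mathcal B)=\{0\}$.*

*Proof:* Consider the flows on $H(\mathcal A,\mathcal P)$ that are conserved at every set. Their vectors of net outflows at the parts form exactly $\Lambda(\mathcal A)$. So a nonzero common vector exists exactly when $H(\mathcal A\sqcup\mathcal B,\mathcal P)$ has a circulation whose restriction to the edges of $\mathcal A$ is not a circulation. A mixed cycle gives such a circulation. If no cycle is mixed, decomposing a circulation into cycles shows that none exists. ■

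**Lemma A.3 (Forgetting)** *Let $\mathcal C\subseteq\mathcal X\subseteq\mathcal M$ and $\mathcal L\subseteq\mathcal M\setminus\mathcal X$ satisfy $\mathcal L\perp\mathcal X\setminus\mathcal C\mid\mathcal C$. Put $E=F(\mathcal C,\sigma)$ and $F=F(\mathcal X,\sigma)$.*

*(a) The collections $\mathcal L$ and $\mathcal U(F)$ are $E$-separated.*

*(b) For every $E$-closed $V$, the sets on any cycle of $H(\mathcal L,E[V])$ lie in one $F$-block.*

*Proof:* Let $W$ be $E$-closed. Over the partition $E[W]$, the sets of $\mathcal C$ contribute nothing to $\Lambda$. Theorem 3.2 and Lemma A.2 therefore give
$$\Lambda(\mathcal L)\cap\Lambda(\mathcal X)=\{0\}.\tag{5}$$

(a) Each anchor set of $F$ contained in $W$ is a connected union of sets of $\mathcal X[W]$. Hence $\Lambda(\mathcal U(F))\subseteq\Lambda(\mathcal X)$, and Lemma A.2 applies.

(b) Shrink $V$ to the union of the trees met by sets on the cycle. The cycle survives, and $(\mathcal L\cup\mathcal C)[V]$ now has one component. The set $W=\bigcup_{x\in V}F_x$ is $F$-closed, hence $E$-closed. Each tree of $E[V]$ lies in a tree of $F[W]$. It suffices to show that distinct trees lie in distinct trees, since the cycle then gives a cycle of $H(\mathcal M,F[W])$ through the same sets.

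Let $F_x$ be a tree of $F[W]$. Its root $x$ lies in $V$ by the definition of $W$. Take $y\in V\cap F_x$, and let $P,P'$ be the trees of $E[W]$ containing $x,y$. The vector $e_P-e_{P'}$ lies in $\Lambda(\mathcal X)$, because $F_x$ is a component of $\mathcal X[W]$. It also lies in $\Lambda(\mathcal L)$, because $(\mathcal L\cup\mathcal C)[V]$ is connected. By (5), $P=P'$.

This tree is contained in $F_x$, whose best product under $\sigma$ is $x$. So its root is $x$, and $y\in E_x\subseteq V$. Thus $V\cap F_x$ lies in a single tree of $E[V]$. ■

*Proof of Theorem 4.3:* Let $k=\max_b h(\mathcal X_b)$. We prove the following claim by induction from the leaves. At the root, it gives the theorem.

*Claim.* If $E$ is an elimination forest of $\mathcal C_b$ and $\mathcal K\subseteq\mathcal L_b$ is a nonempty union of $E$-blocks, then $(E,\mathcal K)$ is $k$-solvable.

By Lemma A.1(a), Ask moves through $k$-contexts lead to an elimination forest $F\ge E$ of $\mathcal X_b$. By Lemma A.1(b), $\mathcal K$ is a union of $F$-blocks, so we may Split. Consider one resulting block $\mathcal K'$. If it contains a set of $\mathcal X_b$, it is a singleton and we are done.

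Otherwise $\mathcal K'$ meets $\mathcal L_{b'}$ for some child $b'$. Pick $\sigma\in\mathscr D(F)$ and put $E'=F(\mathcal C_{b'},\sigma)\le F$. By (1) and Theorem 3.2, $\mathcal L_{b'}$ is a union of $E'$-blocks. By Lemma A.1(b), $\mathcal K'$ lies in one of them.

Apply Lemma A.3 to $\mathcal C_{b'}$, $\mathcal X_b$ and $\mathcal L_{b'}$; its hypothesis follows from (1). Part (b) shows that this $E'$-block lies in an $F$-block, so it equals $\mathcal K'$. Part (a) permits the Forget move to $(E',\mathcal K')$. That state is $k$-solvable by induction. ■

### A.2 Proof of Theorem 4.4

(a) We show that $\mathsf{aw}(\mathcal M)\le p(q+2)$ under the following condition.

> For every $T\subseteq N$, each component $J$ of $\mathcal M[N\setminus T]$ with $|J|\ge2$ is a union of at most $p$ offer sets, and is a component of $\mathcal M[N\setminus T']$ for some $T'\subseteq T$ with $|T'|\le q$.

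Intervals and arcs satisfy it with $p=1$ and $q=2$. A union of $r$ nested collections satisfies it with $p=q=r$. There, $J$ is the union of the largest sets that the chains have inside it. For $T'$, take from each chain one product of $T$ in the smallest set meeting $T$, if there is one.

Say that $F$ *encloses* $J$ if two conditions hold:

- every anchor set contains $J$ and is a union of at most $p$ offer sets;
- $J$ is a component of $\mathcal M[N\setminus T]$, where $T$ is the set of anchors.

Suppose $F$ encloses $J$. If an $F$-closed set $W$ contains an anchor, then $J$ lies in one tree, so no set of $\mathcal M[J]$ is on a cycle. Otherwise $W\subseteq N\setminus T$ and all trees are single products; the set $N\setminus T$ is itself closed. Hence $\mathcal M[J]$ is a union of $F$-blocks. These are the classes generated by the cycles of the product–set incidence graph of $\mathcal M[J]$, and we call them the *plain blocks* of $J$.

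We prove by induction on $|J|$ that $(F,\mathcal K)$ is $p(q+2)$-solvable whenever $F$ encloses $J$, has at most $q+1$ anchors, and $\mathcal K$ is a plain block of $J$. This suffices, because the edgeless forest encloses every component of $\mathcal M[N]$.

If $|J|=1$, then $|\mathcal K|=1$. Otherwise the products of $J$ are sibling leaves, so we Ask about $J$. An answer $a$ gives a context $F'$ with one new anchor set, $F'_a=J$. It encloses every component $J'$ of $\mathcal M[J\setminus\{a\}]$.

Each plain block of such a $J'$ lies in a plain block of $J$. Each set of $\mathcal M[J]$ containing $a$ is an $F'$-block by itself, since any closed set containing $a$ has $J$ in one tree. So we may Split.

Consider a resulting block $\mathcal K'$ with at least two sets. It is a plain block of some $J'$. Form $E\le F'$ by keeping, with their anchor sets, only $a$ and the at most $q$ anchors that the condition supplies for $J'$. Then $E$ encloses $J'$. An $E$-closed set that contains an anchor set of $F'$ contains $a$, and then no set of $\mathcal K'$ is on a cycle. So $\mathcal K'$ and $\mathcal U(F')$ are $E$-separated. Forget to $(E,\mathcal K')$ and apply induction.

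(b) Let $g=\lfloor n/2\rfloor$. Arrange the intervals $[i,j]$ with $1\le i\le g<j\le2g$ in a $g\times g$ grid, with rows indexed by $i$ and columns by $j$. Let $\mathsf G$ be the choice graph. Every tree decomposition has a bag $\mathcal X$ such that no component of $\mathsf G-\mathcal X$ contains more than half of these intervals (Robertson and Seymour 1986). We show that $h(\mathcal X)\ge g/2$, which gives $t,d\ge g/2-1\ge(n-5)/4$.

Suppose $h(\mathcal X)<g/2$. Call an interval *covered* if it is a union of sets of $\mathcal X$. If row $i$ has a covered interval, some set of $\mathcal X$ has minimum $i$. Sets listed by strictly decreasing minimum each add a new product. So fewer than $g/2$ rows have a covered interval, and likewise for columns. The remaining rows, together with one remaining column, form a connected part of the grid with more than $g^2/2$ intervals, none of them covered.

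Two grid neighbors $B\subset A$ in this part must lie in different components of $\mathsf G-\mathcal X$. Then $\{A\}\perp\{B\}\mid\mathcal X$. By Theorem 3.2 with $W=A$, the set $B$ cannot meet two components of $\mathcal X[A]$, since that would give a mixed 4-cycle. As $|A\setminus B|=1$, the component containing $B$ is $A$ or $B$. It has at least two products, so it is a union of sets of $\mathcal X$. This contradicts the fact that neither interval is covered. ■

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.3(a)

Bonamy et al. (2018, Theorem 2) show that, under ETH, the minimum size of a feedback arc set cannot be computed in time $2^{o(w\log w)}n^{O(1)}$ for $n$-vertex digraphs whose underlying graph has tree width $w$. We may assume that the digraph is loopless and weakly connected, with at least two vertices. In time $2^{O(w)}n^{O(1)}$, find a tree decomposition with at most $2w+2$ vertices per bag (Korhonen 2021). After removing bags contained in a neighbor, every bag has at least two vertices.

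Let the products be the vertices. Let $\mathcal X_b$ consist of all pairs within bag $b$, and let $\mathcal M=\bigcup_b\mathcal X_b$. Define $\mathsf G$ by making each $\mathcal X_b$ a clique. The $\mathcal X_b$ form a tree decomposition of $\mathsf G$ of depth at most $2w$.

A choice vector is an orientation of the chordal graph $(N,\mathcal M)$. If it is inconsistent, its shortest directed cycle is a triangle, and a triangle lies in one bag. By Lemma 2.1(b), $\mathsf G$ is a choice graph.

Let $c_{i,\{i,j\}}$ be the number of arcs from $j$ to $i$. A ranking then costs the number of its backward arcs, so the optimum is the minimum size of a feedback arc set. Since $d\le2w$, the claim follows. ■

### B.2 Proof of Theorem 5.3(b) and (c)

We encode groups of Boolean variables by their partial assignments, a standard device (see Pătraşcu and Williams 2010). Take $q$ groups of $\ell$ variables each. Take $M$ nonempty conjunctions of literals, each involving at most $r$ groups.

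*The collection.* Let $X_j$ contain one product for each assignment to group $j$. Offer the nested sets $S_j=X_j\cup\dots\cup X_q$. For each conjunction, involving groups $j_1<\dots<j_u$, add a new product $y$ and offer the sets $Y_i=S_{j_i}\cup\{y\}$ for $1\le i\le u$. Then $n=q2^\ell+M$ and $m\le q+rM$.

*The choice graph.* Make the $S_j$ a clique. For each conjunction, add the edges $Y_iS_{j_i}$ and $Y_iY_{i+1}$. Suppose $z$ is consistent on all cliques, and take a ranking of $S_1$ that realizes $z_{S_1},\dots,z_{S_q}$.

For each conjunction, consistency on the edges gives $z_{Y_i}\in\{y,z_{S_{j_i}}\}$, and $z_{Y_i}=y$ implies $z_{Y_{i+1}}=y$. If no $Y_i$ chooses $y$, rank $y$ last. Otherwise let $Y_i$ be the first that does, and insert $y$ just ahead of $z_{S_{j_i}}$. If $i>1$, then $z_{S_{j_{i-1}}}\notin S_{j_i}$, since otherwise $Y_i$ would choose this product as $Y_{i-1}$ does. So $z_{S_{j_{i-1}}}$ stays ahead of $y$, and all of $Y_1,\dots,Y_u$ receive the prescribed choices.

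No offer set contains two of the added products, so the insertions do not interfere. By Lemma 2.1(b), we have a choice graph.

*The decomposition.* Use a central bag $\{S_1,\dots,S_q\}$. For each conjunction, use the path of bags $\{S_{j_1},\dots,S_{j_i},Y_i,Y_{i+1}\}$ for $1\le i\le u$, omitting $Y_{u+1}$, and join its last bag to the central bag. The width is at most $\max\{q-1,r\}$.

*The costs.* The set $S_j$ is *allowed* to choose any product of $X_j$. The set $Y_i$ is allowed to choose $y$, or a product of $X_{j_i}$ satisfying the conjunction's literals in group $j_i$. Every other choice costs $M+1$. An allowed choice other than $y$ from $Y_u$ costs $-1$, and all remaining choices cost $0$.

A ranking that makes a disallowed choice has positive cost. A ranking that makes only allowed choices defines an assignment through $z_{S_1},\dots,z_{S_q}$. If it does not choose $y$ from $Y_u$, it chooses $y$ from no $Y_i$, so the assignment satisfies that conjunction.

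Conversely, given an assignment, rank first the products $y$ of the unsatisfied conjunctions, then the assignment's products in $X_1,\dots,X_q$ in this order, then the rest. This ranking makes only allowed choices and earns $-1$ for every satisfied conjunction. Hence the optimum is minus the largest number of simultaneously satisfied conjunctions.

*Part (b).* Take a formula with $v$ variables and clauses of any fixed length. For each clause and each of its literals, form the conjunction stating that this is the first true literal of the clause. The number of satisfied conjunctions equals the number of satisfied clauses.

Use $q=r=t$ and $\ell=\lceil v/t\rceil$. The width is at most $t$, while $m=v^{O(1)}$ and $n=O(2^{v/t})$. We may assume $\varepsilon\le1$. The supposed algorithm, together with the construction, would decide satisfiability in time $2^{(1-\varepsilon/t)v}v^{O(1)}$. This contradicts SETH.

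*Part (c).* Use $q=t+1$, $r=2$ and $v=q\ell$. Take as conjunctions the four sign patterns on every pair of variables. The width is at most $t$, while $n=\Theta(2^\ell)$ and $m=O(\ell^2)$.

Every assignment $\alpha\in\{0,1\}^v$ satisfies exactly $\binom v2$ conjunctions. So every assignment arises from an optimal choice vector. Moreover, in every optimal vector, $Y_u$ chooses a product other than $y$ exactly when its conjunction is satisfied. Thus each $\alpha_i$ and each $\alpha_i\alpha_j$ is a fixed linear function of the optimal choice vector.

The optimal face of $\operatorname{conv}R(\mathcal M)$ therefore projects onto $\operatorname{conv}\{\alpha\alpha^{\mathsf T}:\alpha\in\{0,1\}^v\}$. Kaibel and Weltge (2015) prove that every linear system projecting onto this polytope has at least $1.5^v$ inequalities. Restricting to a face adds only an equation. So every exact LP has at least $1.5^{(t+1)\ell}=\Omega(n^{0.58(t+1)})$ inequalities. ■
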